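\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent {\bf Proof. }}{\hfill $\Box$ \newline\par}

\def\T{^\top}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\acop}{\alpha^{\rm cop}}
\newcommand{\anest}{\alpha^{\rm Nest}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{titlepage}
{\Large \raggedright Quantifying the gain of the copositive bound for quadratic
minimization over the $\ell^1$-ball\par}
\bigskip
\noindent\rule{\textwidth}{0.75pt}

\begin{abstract}
\normalsize
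\noindent Bomze, Frommlet and Rubey proved that the copositive bound for the minimum of a
quadratic form over the $\ell^1$-ball is never worse than Nesterov's semidefinite bound. This
note asks how much better it has to be. We show that it always removes at least half of the error
of Nesterov's bound, so the two bounds agree only if both are exact. More precisely, if Nesterov's
bound is off by a factor of at most $t$, then the worst possible factor for the copositive bound is
$\sqrt t$ for $1\le t\le 4$, is $1+t/4$ for $4\le t\le 8$, and is asymptotic to
$\frac{\pi^2}{4}\,t/\ln^2 t$ as $t\to\infty$. It follows that the worst factor in dimension $n$ is
$O(n/\ln^2 n)$ for the copositive bound, whereas it is of order $n$ for Nesterov's bound. The
halving of the error also holds relative to the d.c.\ bounds for standard quadratic problems.
\end{abstract}

\noindent\rule{\textwidth}{0.75pt}
\end{titlepage}
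\setcounter{page}{1}

\section{Introduction}

Write $\|y\|_1=\sum_i|y_i|$ for $y\in\R^n$, and let $B_1=\{y\in\R^n:\|y\|_1\le1\}$. For a symmetric
$n\times n$ matrix $C$ we consider
\begin{equation}\label{prob}
\alpha^*=\min\{y\T Cy: y\in B_1\}\,.
\end{equation}
This problem is NP-hard \cite{Hsia}, even if $C$ has just two negative eigenvalues \cite{ChenXia}.
Nesterov \cite{NWY} gave a lower bound $\anest$ that is computed by semidefinite programming (SDP).
Bomze, Frommlet and Rubey \cite{BFR} used the $2n$ vertices of $B_1$ to turn (\ref{prob}) into a
standard quadratic problem (StQP), that is, a problem over a simplex. They applied the copositive
relaxation of \cite{BdeK} and proved that the resulting bound satisfies
$\anest\le\acop\le\alpha^*$. Further relaxations and dominance relations can be found in
\cite{PT,Xia,XGH}.

The simulations in \cite{BFR} show a pattern that dominance does not explain. The two bounds often
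agreed, and in all but one of these instances they also matched the best objective value found by
local search. This suggests a question which, to our knowledge, has not been studied: {\em if
Nesterov's bound is not exact, how much of its error must the copositive bound remove?} We shall
see that
$$\acop\ \ge\ \tfrac12\,(\anest+\alpha^*)$$
for every $C$. The fraction $\frac12$ is best possible, but it is approached only when Nesterov's
bound is nearly exact. We therefore study the worst value of $\acop/\alpha^*$ for a given size of
$\anest/\alpha^*$. We find it exactly while the latter ratio is at most $8$, and asymptotically,
including the constant, as that ratio tends to infinity.

We proceed as follows. After recalling the two bounds, we prove the halving inequality by rounding
an optimal solution of the copositive relaxation. A refinement of this rounding handles instances
on which Nesterov's bound is poor. We then construct data matrices from Hamming distances and use
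them to show that the estimates are sharp (Theorem~\ref{main}). The last section contains
guarantees in terms of inertia and dimension, and an extension to general StQPs.

\section{The two bounds and their error factors}

Let $\PP$ and $\NN$ be the cones of symmetric matrices that are positive semidefinite and entrywise
nonnegative, respectively. We write $A\succeq B$ for $A-B\in\PP$, and $A\bullet B=\trace(AB)$. The
unit vectors are $e_i$, the all-ones vector is $e$, and $E=ee\T$. The standard simplex is
$\Delta^n=\{u\in\R^n:u\ge0,\ e\T u=1\}$. With $V=[I_n,-I_n]$, the two bounds are
\begin{align}
\acop&=\min\{C\bullet VXV\T: X\in\PP\cap\NN,\ E\bullet X=1\}\,,\label{cop}\\
\anest&=\min\{C\bullet W: O\preceq W\preceq\Diag(u),\ u\in\Delta^n\}\,.\label{nest}
\end{align}
We need two simple estimates, both contained in \cite{BFR}. Padding an $n\times n$ matrix with
zero blocks shows that
\begin{equation}\label{padd}
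\acop\le C\bullet X\quad\mbox{for every $n\times n$ matrix $X\in\PP\cap\NN$ with }E\bullet X=1\,.
\end{equation}
Further,
\begin{equation}\label{dual}
\anest\ge-\max_iS_{ii}\quad\mbox{whenever $S\succeq O$ and }S\succeq-C\,,
\end{equation}
because then $-C\bullet W\le S\bullet W\le S\bullet\Diag(u)$ for all feasible $(W,u)$.

If $C\in\PP$, then $\alpha^*$ and both bounds vanish. From now on let $C\notin\PP$. Then
$\alpha^*<0$, and by homogeneity
\begin{equation}\label{homog}
y\T Cy\ge\alpha^*\|y\|_1^2\quad\mbox{for all }y\in\R^n\,.
\end{equation}
We call $\acop/\alpha^*$ and $\anest/\alpha^*$ the {\em error factors} of the two bounds. For
$t\ge1$ put
$$\Phi(t)=\sup\left\{\frac{\acop}{\alpha^*}\ :\ \frac{\anest}{\alpha^*}\le t\right\},$$
where $C$ ranges over the symmetric matrices outside $\PP$ of all orders. In this notation, the
dominance theorem of \cite{BFR} reads $\Phi(t)\le t$.

\section{Guaranteed improvement by the copositive bound}

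Suppose that $W$ and $u$ satisfy
\begin{equation}\label{Wu}
W\succeq O\,,\qquad u\in\Delta^n\,,\qquad \sum_j|W_{ij}|\le u_i\quad\mbox{for all }i\,.
\end{equation}
For example, every feasible $X$ in (\ref{cop}) gives such a pair, namely $W=VXV\T$ and
$u=[I_n,I_n]Xe$. If $u_i=0$, then the $i$-th row and column of $W$ vanish. We drop these indices,
and afterwards pad all vectors and matrices with zeros. Thus we may define
$$D=\Diag(u)\,,\qquad K=WD^{-1}\,,\qquad H=D^{-1/2}WD^{-1/2}\,.$$
Every column of $K$ belongs to $B_1$, so $\|Ky\|_1\le\|y\|_1$ for all $y$. Since
$K=D^{1/2}HD^{-1/2}$ and $H\succeq O$, the eigenvalues of $H$ lie in $[0,1]$. For a real function
$f$ on $[0,1]$ let
$$W[f]=D^{1/2}f(H)D^{1/2}\,.$$
This depends linearly on $f$, and the function $f(x)=x$ gives back $W$. For a power series
$p(x)=\sum_jp_jx^j$ we write $\|p\|_1=\sum_j|p_j|$.

The following lemma compares $W[f]$ with $\anest$ and with $\alpha^*$. Part (b) is related to the
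use of absolutely convergent power series by Balan and Jiang \cite[Section~5.3]{BJ}.

\begin{lem}\label{calc}
Assume (\ref{Wu}).
\begin{description}
\item[(a)] If $b>0$ and $0\le g\le b$ on $[0,1]$, then $O\preceq W[g]\preceq bD$ and
$C\bullet W[g]\ge b\,\anest$.
\item[(b)] Let $p$ be a real power series with $\|p\|_1<\infty$, and put $y^{(i)}=p(K)e_i$. Then
$\|y^{(i)}\|_1\le\|p\|_1$,
$$W[p^2]=\sum_iu_i\,y^{(i)}(y^{(i)})\T\qquad\mbox{and}\qquad
C\bullet W[p^2]\ge\|p\|_1^2\,\alpha^*\,.$$
\end{description}
\end{lem}

\begin{proof}
In (a) we have $O\preceq g(H)\preceq bI$. Hence $O\preceq W[g]\preceq bD$, and $(b^{-1}W[g],u)$ is
feasible in (\ref{nest}). In (b), the norm estimate follows from $\|K^je_i\|_1\le1$. Since
$p(K)=D^{1/2}p(H)D^{-1/2}$,
$$\sum_iu_i\,y^{(i)}(y^{(i)})\T=p(K)Dp(K)\T=D^{1/2}p(H)^2D^{1/2}=W[p^2]\,.$$
The last claim now follows from (\ref{homog}) and $\alpha^*<0$.
\end{proof}

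Thus every way of writing $x$ as a sum of squares plus a small nonnegative remainder gives an
inequality between the three optimal values. We first use a single monomial.

\begin{thm}\label{half}
Let $W$, $u$ and $K$ come from an optimal solution of (\ref{cop}), and let $\beta$ be the smallest
value of $y\T Cy$ among the columns $y$ of $K$. Then $\beta\ge\alpha^*$, and
\begin{equation}\label{family}
\acop\ \ge\ s\,\beta+\frac{1}{4s}\,\anest\qquad\mbox{for }0<s\le1\,.
\end{equation}
In particular,
\begin{equation}\label{sandwich}
\acop\ \le\ \alpha^*\ \le\ \beta\ \le\ 2\acop-\anest\,.
\end{equation}
If $\anest=\acop$, then both bounds are exact, and a column of $K$ solves (\ref{prob}).
\end{thm}

\begin{proof}
The columns of $K$ are feasible in (\ref{prob}), so $\beta\ge\alpha^*$. The function
$g(x)=x-sx^2$ satisfies $0\le g\le1/(4s)$ on $[0,1]$, and
$$\acop=C\bullet W=s\,C\bullet W[x^2]+C\bullet W[g]\,.$$
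By Lemma~\ref{calc}(b) with $p(x)=x$, the number $C\bullet W[x^2]$ is a weighted average of the
objective values of the columns of $K$, so it is at least $\beta$. Lemma~\ref{calc}(a) then gives
(\ref{family}). The choice $s=\frac12$ yields (\ref{sandwich}), and the last assertion follows.
\end{proof}

This explains the pattern in the simulations of \cite{BFR}. In the one exceptional instance, which
had $n=20$, the local search must have missed the global minimum, unless the discrepancy was due to
numerical tolerances.

Now replace $\beta$ by $\alpha^*$ in (\ref{family}) and divide by $\alpha^*$. This gives
$\Phi(t)\le s+t/(4s)$. With $s=\min\{1,\sqrt t/2\}$ we obtain
\begin{equation}\label{small}
\Phi(t)\le\sqrt t\quad\mbox{for }1\le t\le4\,,\qquad
\Phi(t)\le1+\frac t4\quad\mbox{for }t\ge4\,.
\end{equation}

\section{Instances on which Nesterov's bound is poor}

When $t$ is large, it pays to accept squares with large coefficients in exchange for a very small
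remainder. We use the factorization theorem of F.~Riesz \cite[Theorem~17.9]{Rudin}: if
$q\not\equiv0$ is bounded and analytic in the open unit disc, then its zeros define a Blaschke
product $B$, and $q/B$ is analytic, has no zeros, and has the same supremum norm as $q$. Recall
also that $\tanh$ maps the strip $|{\rm Im}\,s|<\pi/4$ conformally onto the unit disc.

\begin{lem}\label{split}
For every even integer $\tau\ge2$ there are real power series $p_1,p_2$ and a function $g$ with
$x=p_1(x)^2+p_2(x)^2+g(x)$ on $[0,1]$, such that
$$\|p_1\|_1^2+\|p_2\|_1^2\le2\tau\exp(\pi\tau/2)\qquad\mbox{and}\qquad
0\le g\le\frac1{\tau(\tau-1)}\,.$$
\end{lem}

\begin{proof}
For complex $z$ with $|z|<1$ put
$$h(z)=\sin^2(\tau\artanh\sqrt z)\,,\qquad q(z)=z-\tau^{-2}h(z)\,.$$
These functions are analytic, because $h$ is even as a function of $\sqrt z$. We have $0\le h\le1$
on $[0,1)$, and in particular $q\not\equiv0$. From $|\sin w|\le\exp|{\rm Im}\,w|$ we get
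$|h|\le\exp(\pi\tau/2)$, and hence $|q|\le\exp(\pi\tau/2)$, throughout the disc.

We claim that $q\ge0$ on $(-1,1)$. For $0\le s\le\pi/4$ we have $\sin s\ge s/\sqrt2$ and
$\tan s\le\sqrt2\,s$. Therefore
$$\cos2s\le1-s^2\le1-\tanh^2s\,,\qquad \cosh2s\ge1+2s^2\ge1+\tan^2s\,,$$
and integration gives
$$\tfrac12|\sin2s|\le\tanh s\,,\qquad \tfrac12\sinh2s\ge\tan s\,.$$
The first of these remains true for $s>\pi/4$, since $\tanh(\pi/4)>\frac12$. As $\tau/2$ is a
positive integer, we have $|\sin\tau s|\le\frac\tau2|\sin2s|$ and
$\sinh\tau s\ge\frac\tau2\sinh2s$ for $s\ge0$. Consequently
\begin{align*}
q(\tanh^2s)&=\tanh^2s-\tau^{-2}\sin^2\tau s\ge0&&\mbox{for }s\ge0\,,\\
q(-\tan^2s)&=\tau^{-2}\sinh^2\tau s-\tan^2s\ge0&&\mbox{for }0\le s<\pi/4\,,
\end{align*}
which proves the claim.

It follows that the real zeros of $q$ have even multiplicity and that the other zeros come in
conjugate pairs. Let $B_+$ be the Blaschke product formed with the zeros in the upper half-disc and
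with the real zeros taken with half their multiplicity. By the theorem of Riesz,
$$q(z)=B_+(z)\,\overline{B_+(\bar z)}\;q_0(z)\,,$$
where $q_0$ is analytic, has no zeros, and satisfies $|q_0|\le\exp(\pi\tau/2)$. Choose an analytic
square root and put $f=B_+\sqrt{q_0}=\sum_jf_jz^j$. Then $|f|^2=|q|=q$ on $(-1,1)$, and Parseval's
identity gives $\sum_j|f_j|^2\le\exp(\pi\tau/2)$.

Finally let $\rho=1-1/\tau$ and
$$p_1(x)=\rho^{-1/2}\sum_j({\rm Re}\,f_j)\rho^jx^j\,,\qquad
p_2(x)=\rho^{-1/2}\sum_j({\rm Im}\,f_j)\rho^jx^j\,.$$
By the Cauchy--Schwarz inequality,
$$\|p_1\|_1^2+\|p_2\|_1^2\le\frac{\sum_j|f_j|^2}{\rho(1-\rho^2)}\le2\tau\exp(\pi\tau/2)\,.$$
The remainder is $g(x)=x-q(\rho x)/\rho=h(\rho x)/(\tau(\tau-1))$, which lies in the required range.
\end{proof}

\begin{thm}\label{large}
For every even integer $\tau\ge2$,
$$\acop\ \ge\ 2\tau\exp(\pi\tau/2)\,\alpha^*+\frac{\anest}{\tau(\tau-1)}\,.$$
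Hence $\Phi(t)\le\left(\frac{\pi^2}4+o(1)\right)t/\ln^2t$ as $t\to\infty$.
\end{thm}

\begin{proof}
Let $W$ come from an optimal solution of (\ref{cop}). By Lemma~\ref{split} we have
$W=W[p_1^2]+W[p_2^2]+W[g]$, and Lemma~\ref{calc} gives the inequality. Division by $\alpha^*$
yields
\begin{equation}\label{choice}
\Phi(t)\le2\tau\exp(\pi\tau/2)+\frac t{\tau(\tau-1)}\,.
\end{equation}
For large $t$, take the largest even $\tau$ with $\exp(\pi\tau/2)\le t/\ln^4t$. Then
$\tau\sim\frac2\pi\ln t$. The first term in (\ref{choice}) is $O(t/\ln^3t)$, and the second is
asymptotic to $\frac{\pi^2}4t/\ln^2t$.
\end{proof}

\section{Data matrices built from Hamming distances}

We turn to lower estimates for $\Phi$. Let $\Omega=\{1,\ldots,k\}^m$ be the set of words of length
$m$ over $k$ letters, and let $d(v,w)$ be the number of positions in which $v$ and $w$ differ. A
{\em line} consists of the $k$ words obtained by varying one position of a given word. We call a
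nonempty set $\VV\subseteq\Omega$ {\em thin} if it contains at most two words of each line. All our
data matrices will be indexed by thin sets, apart from one extra coordinate used for normalization.
For $y\in\R^\VV$ put
$$a(y)=\sum_{d(v,w)=1}|y_v|\,|y_w|\,,$$
the sum being over ordered pairs in $\VV$.

The next two lemmas provide the contrast on which the construction rests. If $y\in B_1$ and
$yy\T$ has small trace, then $yy\T$ has little weight on pairs at distance one. A matrix in
$\PP\cap\NN$, however, can have almost all of its weight there.

\begin{lem}\label{local}
Let $\VV$ be thin, $y\in\R^\VV$, $\|y\|_1\le1$ and $\delta>0$. Then
$a(y)\le\delta+9\delta^{-3}\|y\|_2^2$.
\end{lem}

\begin{proof}
Call two words neighbours, and write $v\sim w$, if $d(v,w)=1$. Distinct words $w,w'\in\VV$ have at
most two common neighbours in $\VV$. Indeed, there are at most two in all of $\Omega$ if
$d(w,w')\ge2$, and if $d(w,w')=1$, then every common neighbour lies on the line through $w$ and
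$w'$. By the Cauchy--Schwarz inequality,
$$a(y)^2\le\sum_v|y_v|\Big(\sum_{w\sim v}|y_w|\Big)^2
=\sum_{w,w'}|y_w||y_{w'}|\sum_{v\sim w,\ v\sim w'}|y_v|
\le\|y\|_2^2+2\max_v|y_v|\le3\|y\|_2\,,$$
where the terms with $w=w'$ and with $w\ne w'$ were estimated separately. So either
$a(y)\le\delta$, or $a(y)\le\delta^{-3}a(y)^4\le9\delta^{-3}\|y\|_2^2$.
\end{proof}

For the second lemma we take a sparse random set of words. That random sampling of vertices nearly
preserves the maximum cut of a regular graph is known from Feige and Schechtman \cite{FS} and from
Barak, Hardt, Holenstein and Steurer \cite{BHHS}. We prove the version that we need. The proof uses
the contraction principle of Ledoux and Talagrand \cite{LT} in the following form
\cite[Lemma~26.9]{SSBD}: if $\mathcal A\subset\R^\Omega$ is bounded and the $\sigma_v$ are
independent uniform signs, then
\begin{equation}\label{contr}
\EE\sup_{b\in\mathcal A}\sum_v\sigma_v|b_v|\ \le\ \EE\sup_{b\in\mathcal A}\sum_v\sigma_vb_v\,.
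\end{equation}
The truncation of Gaussian variables in the last step follows Charikar and Wirth \cite{CW}.

\begin{lem}\label{global}
For every $\varepsilon>0$ there are $k$, $m$, a thin set $\VV\subseteq\{1,\ldots,k\}^m$ and a
matrix $X\in\PP\cap\NN$ indexed by $\VV$ such that
$$E\bullet X=1\qquad\mbox{and}\qquad\sum_{d(v,w)=1}X_{vw}\ge1-\varepsilon\,.$$
\end{lem}

\begin{proof}
Let $k\ge12$, $m=k^7$ and $\theta=k^{-6}$. For functions on $\Omega$ we use the inner product
$\langle f,g\rangle=|\Omega|^{-1}\sum_vf(v)g(v)$. Define $A_{vw}=1/(km)$ if $d(v,w)=1$, and
$A_{vw}=0$ otherwise. The matrix $A+I/k$ is the mean of the $m$ orthogonal projections that average
a function over one position. Hence
\begin{equation}\label{Aprop}
-\frac1k\,I\preceq A\preceq I\,,\qquad\sum_wA_{vw}=1-\frac1k\,,\qquad
\sum_wA_{vw}^2\le\frac1{km}\,.
\end{equation}
Form a random set $\mathcal R\subseteq\{1,\ldots,k\}\times\Omega$ by including each pair $(i,v)$
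independently with probability $\theta$. Put $\nu_i(v)=1/\theta$ if $(i,v)\in\mathcal R$, and
$\nu_i(v)=0$ otherwise, so that $\EE\,\nu_i(v)=1$.

\smallskip
{\em Step 1: sampling.} For nonnegative functions $\mu_1,\ldots,\mu_k$ on $\Omega$ let
$$\Psi(\mu_1,\ldots,\mu_k)=\max\Big\{-\sum_{i\ne j}\langle f_i,Af_j\rangle\ :\
|f_i|\le\mu_i\mbox{ pointwise for all }i\Big\}\ \ge0\,.$$
With $f=\sum_if_i$, the objective equals $-\langle f,Af\rangle+\sum_i\langle f_i,Af_i\rangle$. So
(\ref{Aprop}) gives $\Psi(1,\ldots,1)\le2k$.

We replace the arguments $1$ by $\nu_1,\ldots,\nu_k$, one at a time. At the $i$-th replacement, let
$\mu$ be the sum of the other $k-1$ current arguments. It is independent of $\nu_i$, and
$\EE\,\mu(v)=k-1$. For fixed $f_j$, $j\ne i$, put $h=\sum_{j\ne i}f_j$, so that $|h|\le\mu$. The
terms containing $f_i$ have the maximum $2\langle\mu_i,|Ah|\rangle$. Therefore the replacement
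increases $\Psi$ by at most
$$2\max_{|h|\le\mu}\langle\nu_i-1,|Ah|\rangle\,.$$
Let $\nu_i'$ be an independent copy of $\nu_i$, and let $\sigma$ be an independent vector of
independent uniform signs. Products of functions are taken pointwise. Conditionally on $\mu$,
Jensen's inequality, the symmetry of each $\nu_i(v)-\nu_i'(v)$, and (\ref{contr}) give
\begin{align*}
\EE\max_{|h|\le\mu}\langle\nu_i-1,|Ah|\rangle
&\le\EE\max_{|h|\le\mu}\langle\sigma(\nu_i-\nu_i'),|Ah|\rangle
\le2\,\EE\max_{|h|\le\mu}\langle\sigma\nu_i,|Ah|\rangle\\
&\le2\,\EE\max_{|h|\le\mu}\langle\sigma\nu_i,Ah\rangle
=2\,\EE\,\langle|A(\sigma\nu_i)|,\mu\rangle\,.
\end{align*}
By (\ref{Aprop}), each coordinate of $A(\sigma\nu_i)$ has second moment at most
$1/(km\theta)=k^{-2}$. So each replacement increases $\EE\,\Psi$ by at most $4(k-1)/k$. For
$\psi=k^{-2}\Psi(\nu_1,\ldots,\nu_k)$ we conclude that $\EE\,\psi\le6/k$.

Define a symmetric matrix $Y$, indexed by $\mathcal R$, by
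$$Y_{(i,v),(j,w)}=\frac{A_{vw}}{k^2\theta^2|\Omega|}\quad\mbox{if }i\ne j\,,\qquad
Y_{(i,v),(i,w)}=0\,.$$
By the definition of $\Psi$, we have $z\T Yz\ge-\psi$ for all $z\in[-1,1]^{\mathcal R}$. By
(\ref{Aprop}), the expected sum of the entries of $Y$ is $(1-1/k)^2$.

\smallskip
{\em Step 2: thinning.} Call $(i,v)\in\mathcal R$ {\em crowded} if another element of $\mathcal R$
has the word $v$, or if some line through $v$ contains the words of three elements of $\mathcal R$.
The uncrowded elements have distinct words, at most two of them on each line. We identify them with
their words and call this set $\VV$. Let $\omega$ be the sum of the entries of the principal
submatrix $Y_\VV$.

Condition on $(i,v),(j,w)\in\mathcal R$, where $i\ne j$ and $d(v,w)=1$. Then $(i,v)$ can be crowded
only if $\mathcal R$ has a further element on the line through $v$ and $w$, or two further elements
on one of the other lines through $v$. Each line carries $k^2$ candidates, so this has probability
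at most $k^2\theta+m(k^2\theta)^2\le2/k$. The same holds for $(j,w)$. Hence
$$\EE\,\omega\ge(1-1/k)^2(1-4/k)\ge\tfrac12\,.$$
Thus $\EE(13\omega/k-\psi)>0$, and we fix an outcome with $13\omega/k>\psi\ge0$. The set $\VV$ is
thin. The matrix $Z=Y_\VV/\omega$ is nonnegative, vanishes unless $d(v,w)=1$, and satisfies
\begin{equation}\label{cut}
E\bullet Z=1\,,\qquad z\T Zz\ge-13/k\quad\mbox{for all }z\in[-1,1]^\VV\,.
\end{equation}

\smallskip
{\em Step 3: adding a diagonal.} Let $\Gamma\succeq O$ have unit diagonal, and let $\gamma$ be a
centered Gaussian vector with covariance matrix $\Gamma$. Put $L=k^{1/3}$, and let $\bar\gamma_v$
be the point of $[-L,L]$ nearest to $\gamma_v$. Since
$|\gamma_v-\bar\gamma_v|\le\gamma_v^2/(4L)$, the $L^2$-norm of $\gamma_v-\bar\gamma_v$ is at most
$1/(2L)$. The Cauchy--Schwarz inequality then gives
$|\Gamma_{vw}-\EE\,\bar\gamma_v\bar\gamma_w|\le1/L$, and (\ref{cut}) yields
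$$Z\bullet\Gamma\ \ge\ \EE\,\bar\gamma\T Z\bar\gamma-\frac1L\ \ge\ -\frac{13L^2}k-\frac1L
=-14k^{-1/3}\,.$$
The problem of minimizing $Z\bullet\Gamma$ over all such $\Gamma$ is strictly feasible. By SDP
duality there is a vector $\lambda$ with $Z+\Diag(\lambda)\succeq O$ and
$e\T\lambda\le14k^{-1/3}$. We have $\lambda\ge0$, because $Z$ has zero diagonal. For large $k$, the
matrix $X=(Z+\Diag(\lambda))/(1+e\T\lambda)$ has the required properties.
\end{proof}

For a thin set $\VV$ and $0\le x\le1$, let $G_x$ be the matrix with entries $x^{d(v,w)}$, where
$v,w\in\VV$ and $G_0=I$. It has unit diagonal. It is also positive semidefinite, being a principal
submatrix of the $m$-th Kronecker power of the $k\times k$ matrix $xE+(1-x)I$. For $\|y\|_1\le1$,
the polynomial
$$F_y(x)=y\T G_xy=\sum_{v,w}y_vy_w\,x^{d(v,w)}$$
satisfies
\begin{equation}\label{Fy}
\|F_y\|_1\le1\,,\qquad F_y(0)=\|y\|_2^2\,,\qquad|F_y'(0)|\le a(y)\,.
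\end{equation}
Linear combinations of the matrices $G_x$ now turn inequalities for these polynomials into lower
estimates for $\Phi$.

\begin{prop}\label{transfer}
Let $t\ge1$ and $\kappa\ge0$. Let $x_j\in[0,1]$ and $c_j\in\R$ be finitely or countably many numbers
with $\sum_j|c_j|<\infty$ and $\sum_{c_j>0}c_j\le t$. Suppose that
\begin{equation}\label{hyp}
\sum_jc_jF_y(x_j)\le1+\kappa\,\big(\|y\|_2^2+a(y)\big)
\end{equation}
for all thin sets $\VV$ and all $y\in\R^\VV$ with $\|y\|_1\le1$. Then $\Phi(t)\ge\sum_jc_jx_j$.
\end{prop}

\begin{proof}
Fix $\delta>0$ and put $M=\kappa(1+9\delta^{-3})$. Given $\varepsilon>0$, take $\VV$ and $X$ from
Lemma~\ref{global}, and let
$$C_0=MI-\sum_jc_jG_{x_j}\,,\qquad
C=\left[\begin{array}{cr}C_0&0\\0&-1\end{array}\right].$$
We estimate the three optimal values for $C$. By (\ref{hyp}), Lemma~\ref{local} and homogeneity,
$y\T C_0y\ge-(1+\kappa\delta)\|y\|_1^2$ for all $y$. Therefore
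$$-(1+\kappa\delta)\le\alpha^*\le-1\,.$$
Next, apply (\ref{dual}) to the block diagonal matrix $S$ with blocks $\sum_{c_j>0}c_jG_{x_j}$ and
$1$. This gives $\anest\ge-t$, and hence $\anest/\alpha^*\le t$. Finally, we have
$\trace X\le\varepsilon$ and $|G_x\bullet X-x|\le\varepsilon$ for all $x\in[0,1]$. So (\ref{padd}),
applied to $X$ bordered with zeros, gives
$$\acop\le C_0\bullet X\le-\sum_jc_jx_j+\varepsilon\Big(M+\sum_j|c_j|\Big).$$
Altogether,
$$(1+\kappa\delta)\,\Phi(t)\ \ge\ -\acop\ \ge\ \sum_jc_jx_j-\varepsilon\Big(M+\sum_j|c_j|\Big).$$
Since $M$ does not depend on $\varepsilon$, we may let first $\varepsilon$ and then $\delta$ tend
to zero.
\end{proof}

\section{Sharpness of the estimates}

For large $t$ we shall take the nodes $x_j$ to be the points where the function $h$ in the proof of
Lemma~\ref{split} equals $0$ or $1$. The weights come from a differentiation formula of the kind
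used in sinc approximation \cite{Stenger}.

\begin{lem}\label{sinc}
For real $\tau>0$ and $j=1,2,\ldots$ put
$$x_j=\tanh^2\frac{j\pi}{2\tau}\,,\qquad b_j=(-1)^{j+1}\frac{8\tau^2}{\pi^2j^2}\,,\qquad
\eta=\frac{8\tau}{\pi\sinh(\pi\tau/2)}\,.$$
Then every polynomial $F$ with $\|F\|_1\le1$ satisfies
$$\Big|\sum_{j\ge1}b_jF(x_j)-F'(0)-\tfrac23\tau^2F(0)\Big|\le\eta\,.$$
\end{lem}

\begin{proof}
The function $\varphi(s)=F(\tanh^2s)$ is even. On the closed strip $|{\rm Im}\,s|\le\pi/4$ it is
analytic and bounded by $1$, and near zero it equals $F(0)+F'(0)s^2+O(s^4)$. Consider
$$\frac{2\tau\,\varphi(s)}{s^2\sin2\tau s}\,.$$
Its residue at $0$ is $F'(0)+\frac23\tau^2F(0)$. Its residue at each of the two points
$\pm j\pi/(2\tau)$ is $-b_jF(x_j)/2$, and it has no other poles in the strip.

Integrate around the rectangle bounded by ${\rm Im}\,s=\pm\pi/4$ and
${\rm Re}\,s=\pm(l+\frac12)\pi/(2\tau)$, and let the integer $l$ tend to infinity. On the vertical
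sides $|\sin2\tau s|\ge1$, so their contribution tends to zero. On the horizontal sides
$|\sin2\tau s|\ge\sinh(\pi\tau/2)$, and the integral of $|s|^{-2}$ along each of the two full lines
equals $4$. Hence the sum of all residues has modulus at most
$\frac1{2\pi}\cdot2\tau\cdot8/\sinh(\pi\tau/2)=\eta$.
\end{proof}

\begin{thm}\label{main}
We have
$$\Phi(t)=\sqrt t\quad\mbox{for }1\le t\le4\,,\qquad
\Phi(t)=1+\frac t4\quad\mbox{for }4\le t\le8\,,$$
and
$$\Phi(t)=\Big(\frac{\pi^2}4+o(1)\Big)\frac t{\ln^2t}\qquad\mbox{as }t\to\infty\,.$$
\end{thm}

\begin{proof}
The upper estimates are (\ref{small}) and Theorem~\ref{large}. For the lower estimates we apply
Proposition~\ref{transfer} three times. Throughout, $\VV$ is thin and $\|y\|_1\le1$.

For $1\le t\le4$, take the single node $x_1=t^{-1/2}$ with weight $c_1=t$. By (\ref{Fy}),
$$F_y(x_1)\le\|y\|_2^2+a(y)+x_1^2\,.$$
So (\ref{hyp}) holds with $\kappa=t$, and $\Phi(t)\ge c_1x_1=\sqrt t$.

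For $4\le t\le8$, take $x_1=\frac12$, $c_1=t$ and $x_2=1$, $c_2=1-t/4\le0$. Let $m_+$ and $m_-$ be
the $\ell^1$-norms of the positive and the negative part of $y$. Discarding the negative terms in
$F_y(\frac12)$, we get
$$F_y(\tfrac12)\le\|y\|_2^2+a(y)+\tfrac14(m_+^2+m_-^2)\,,\qquad F_y(1)=(m_+-m_-)^2\,.$$
Since $t\le8$,
$$\frac t4(m_+^2+m_-^2)+\Big(1-\frac t4\Big)(m_+-m_-)^2
=\frac t8(m_++m_-)^2+\Big(1-\frac t8\Big)(m_+-m_-)^2\le1\,.$$
Again (\ref{hyp}) holds with $\kappa=t$, and $\Phi(t)\ge t/2+1-t/4=1+t/4$.

For large $t$, define $\tau>0$ by $t=\frac{\pi\tau}8\sinh(\pi\tau/2)$. Then
$\tau\sim\frac2\pi\ln t$, and $t=\tau^2/\eta$ in the notation of Lemma~\ref{sinc}. Take the nodes
$x_j$ of that lemma and the weights $c_j=b_j/\eta$. The positive weights add up to
$$\frac{8\tau^2}{\pi^2\eta}\sum_{j\ {\rm odd}}\frac1{j^2}=\frac{\tau^2}\eta=t\,.$$
Lemma~\ref{sinc} and (\ref{Fy}) give (\ref{hyp}) with $\kappa=(1+\tau^2)/\eta$. Applied to
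$F(x)=x$, the lemma also gives $\sum_jb_jx_j\ge1-\eta$. Therefore
$$\Phi(t)\ge\frac1\eta-1=\frac t{\tau^2}-1=\Big(\frac{\pi^2}4+o(1)\Big)\frac t{\ln^2t}\,,$$
which completes the proof.
\end{proof}

Since $(\sqrt t-1)/(t-1)\to\frac12$ as $t\to1$, the copositive bound cannot be guaranteed to remove
any fixed fraction larger than $\frac12$ of the error of Nesterov's bound. We have not determined
the exact value of $\Phi(t)$ for $t>8$.

Theorem~\ref{main} holds unchanged for two related relaxations. One is the weaker bound
$\min\{C\bullet W:W\succeq O,\ \sum_{i,j}|W_{ij}|\le1\}$. The other is the stronger bound of Xia,
Gong and Han \cite{XGH}, who require $E\bullet X\le1$ and $X_{i,n+i}=0$ for all $i$ in (\ref{cop}).
Indeed, our upper estimates use only (\ref{Wu}), and our lower estimates use only (\ref{padd}).
Both are available for these two bounds.

\section{Extensions to inertia bounds and to general StQPs}

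Any a priori estimate for the error factor of Nesterov's bound can now be converted into a better
one for the copositive bound. Here is an estimate that depends only on the inertia of $C$.

\begin{thm}\label{inertia}
Let $C$ have $n_+$ positive and $n_-\ge1$ negative eigenvalues, and put $r=\min\{n_-,n_++1\}$. Then
$$\anest\ge r\,\alpha^*\qquad\mbox{and}\qquad\acop\ge\Phi(r)\,\alpha^*\,.$$
In particular, $\acop/\alpha^*\le\left(\frac{\pi^2}8+o(1)\right)n/\ln^2n$ uniformly over all $C$ of
order $n$.
\end{thm}

\begin{proof}
Let $(W,u)$ be optimal in (\ref{nest}). Put $D=\Diag(u)$ and write $W=D^{1/2}HD^{1/2}$ with
$O\preceq H\preceq I$. The matrix $\tilde C=D^{1/2}CD^{1/2}$ has at most $n_-$ negative eigenvalues
and $l\le n_+$ positive ones. If $\Lambda$ is the sum of its negative eigenvalues, then
$\anest=\tilde C\bullet H\ge\Lambda$. Since $\|D^{1/2}z\|_1\le\|z\|_2$ for all $z$, every
eigenvalue of $\tilde C$ is at least $\alpha^*$. Thus $\Lambda\ge n_-\alpha^*$.

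Now let the $l$ columns of $U$ be orthonormal eigenvectors for the positive eigenvalues of
$\tilde C$, and let $P=I-UU\T$. Then $\Lambda=\tilde C\bullet P$. By the Cauchy--Binet formula,
$$z\T Pz=\det\big([z,U]\T[z,U]\big)=\sum_{|J|=l+1}\big(\det[z,U]_J\big)^2\,,$$
where $J$ selects rows. Each determinant on the right is a linear form in the coordinates $z_i$
with $i\in J$. Hence $P=\sum_Jw_Jw_J\T$ with vectors $w_J$ supported on $J$. By (\ref{homog}) and
the Cauchy--Schwarz inequality,
$$\Lambda\ge\alpha^*\sum_J\|D^{1/2}w_J\|_1^2\ge(l+1)\,\alpha^*\sum_Jw_J\T Dw_J
=(l+1)\,\alpha^*\,(D\bullet P)\ge(n_++1)\,\alpha^*\,.$$
This proves the first inequality, and the second follows from the definition of $\Phi$. For the
last assertion, use $r\le(n+1)/2$ and Theorem~\ref{main}.
\end{proof}

For two negative eigenvalues, the first NP-hard case according to \cite{ChenXia}, the copositive
bound is therefore within a factor $\sqrt2$ of the optimum in every dimension. We do not claim that
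Theorem~\ref{inertia} is sharp in terms of $r$ or $n$, since the matrices of
Proposition~\ref{transfer} are very large.

Nesterov's bound admits no sublinear guarantee. By Kashin's theorem \cite{Kashin}, there is a
constant $c>0$ such that for every even $n$ some subspace of $\R^n$ of dimension $n/2$ satisfies
$\|y\|_1^2\ge cn\|y\|_2^2$ throughout. Let $P$ be the orthogonal projection onto it, and let
$C=M(I-P)-P$. The pair $W=P/n$, $u=e/n$ shows that $\anest\le-\frac12$. As $M\to\infty$,
compactness shows that $\alpha^*$ tends to the minimum of $-\|y\|_2^2$ over the part of $B_1$ in
the subspace, which is at least $-1/(cn)$. So the worst error factor of Nesterov's bound is of
order $n$.

The same splitting bears on a problem of Balan and Jiang \cite{BJ}. They ask for the least number
$C_n$ such that every $n\times n$ matrix $W\succeq O$ with $\sum_{i,j}|W_{ij}|=1$ is a sum of
matrices $yy\T$ with $\sum\|y\|_1^2\le C_n$. The estimates in \cite{BJ,BMS} are
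$c'\sqrt n\le C_n\le n$ with a constant $c'>0$. Write $W=W[p_1^2]+W[p_2^2]+W[g]$ as before. Use
Lemma~\ref{calc}(b) for the first two terms, and the spectral decomposition for the third, which
contributes at most $n\trace W[g]\le n/(\tau(\tau-1))$. The total is at most the right-hand side of
(\ref{choice}) with $t=n$, so
$$C_n\le\Big(\frac{\pi^2}4+o(1)\Big)\frac n{\ln^2n}\,.$$
The argument is the same for complex Hermitian matrices.

Finally, consider a general StQP and its copositive bound,
$$\alpha_Q^*=\min\{y\T Qy:y\in\Delta^n\}\,,\qquad
\alpha_Q^{\rm cop}=\min\{Q\bullet X:X\in\PP\cap\NN,\ E\bullet X=1\}\,.$$
By \cite{BFR}, this class includes problem (\ref{prob}) with an additional linear term. Each
decomposition $Q=S-T$ with $S,T\in\PP$ gives a difference-of-convex (d.c.) bound \cite{Bomze},
$$\alpha^{\rm dc}_{S,T}=\min\{y\T Sy:y\in\Delta^n\}-\max_iT_{ii}\,.$$
Anstreicher and Burer \cite{AnBu} proved that the copositive bound dominates all of these. Here,
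too, it removes at least half of the error.

\begin{thm}
If $Q=S-T$ with $S,T\in\PP$, then
$$\alpha_Q^{\rm cop}\ \ge\ \tfrac12\,\big(\alpha_Q^*+\alpha^{\rm dc}_{S,T}\big)\,.$$
\end{thm}

\begin{proof}
Let $X$ be optimal for the copositive bound. Then $W=X$ and $u=Xe$ satisfy (\ref{Wu}). The columns
of $K$ now belong to $\Delta^n$, so the decomposition in Lemma~\ref{calc}(b) gives
$Q\bullet W[x^2]\ge\alpha_Q^*$. By Lemma~\ref{calc}(a), the matrix $Z=W[2x-x^2]=2X-XD^{-1}X$
satisfies $O\preceq Z\preceq D$. Moreover $Ze=u$, and hence $e\T Ze=1$. The Cauchy--Schwarz
inequality yields $(z\T u)^2=(z\T Ze)^2\le z\T Zz$ for all $z$, that is, $Z\succeq uu\T$. Therefore
$$Q\bullet Z=S\bullet Z-T\bullet Z\ge u\T Su-T\bullet D\ge\alpha^{\rm dc}_{S,T}\,.$$
The assertion follows from $2X=W[x^2]+Z$.
\end{proof}

\end{document}
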